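\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\hV}{\widehat V}
\newcommand{\hpi}{\widehat\pi}
\newcommand{\E}{\mathbb E}
\newcommand{\SW}{\mathrm{SW}}
\setcopyright{none}

\begin{document}

\title{A Short Proof of Truthfulness in Token-Level Advertising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Latent Advertiser Mixture Auction (LAMA) of Liu, Zhang, Yu, Ye and Qi, advertisers steer a language model by sending a report before every token. The main theorem about LAMA states that it is Markov dominant-strategy incentive compatible (Markov DSIC) and individually rational (IR). The original proof builds a direct mechanism on the whole token tree, identifies its allocation as the gradient of a convex potential, and embeds online deviations into direct reports. We prove the full theorem without these three steps. A short induction shows that, under any feasible reports, an advertiser's expected payoff apart from the entry fee is its current allocation probability times its own KL-regularized objective. Truthfulness after the first token follows at once, and the first round reduces to Myerson's inequality for a scalar bid. We also give short proofs of the welfare and settlement guarantees, and show that expected budget balance holds for inexact reports.
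\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

\begin{quote}
\emph{``Simplify, simplify.''}

\hfill --- Henry David Thoreau, \textit{Walden} (1854)
\end{quote}

When advertisers can influence a response while it is being written, an auction becomes a game with one round per token. A report changes the next token, the next token changes what everyone reports afterwards, and an advertiser may postpone a lie until the text has taken a promising turn. A proof of truthfulness has to exclude all such plans.

Liu, Zhang, Yu, Ye and Qi~\cite{liu} designed LAMA for this setting and proved that it is Markov DSIC and IR. Their argument passes to a static problem. It collects each advertiser's reports into a function on the token tree, computes the joint law of the response and the winner, and recognizes that law as the gradient of a convex function with one variable for each advertiser and response. This gives truthfulness of a direct mechanism. A patching construction then carries the conclusion back to each prefix. Altogether the argument uses six lemmas and a proposition.

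In this paper, we analyze the sequential mechanism as it runs, one advertiser at a time. The proof rests on an identity that holds at every prefix $s$, whether or not anyone is truthful. Leaving the entry fee aside, advertiser $i$ expects to earn
\[
  \underbrace{\rho_i(s)}_{\text{current allocation probability}}
  \times
  \underbrace{J_i(\hpi_i;s)}_{\text{reward minus KL cost of its reported policy}} .
\]
The second factor does not involve the other advertisers, and the truthful report maximizes it. After the first token, the first factor is already fixed by the past. In the first round, the advertiser controls that factor through a single number, and the entry fee is exactly Myerson's payment for that number.

The paper makes three contributions.
\begin{enumerate}
  \item \textbf{A payoff identity.} We derive the factorization above from one step of Bayes' rule and backward induction (Lemma~\ref{lem:payoff}).
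  \item \textbf{A simpler incentive proof.} We prove Markov DSIC and IR under the original hypotheses. The identity and a scalar inequality replace the proposition and five of the six lemmas in~\cite{liu}. The remaining lemma is the standard soft Bellman recursion, which we derive from Jensen's inequality.
  \item \textbf{Welfare and settlement.} The same formulas give the $\beta\log n$ welfare bound and outcome IR. They also give expected weak budget balance for all feasible reports, where~\cite{liu} assumes exact ones.
\end{enumerate}
Appendix~\ref{sec:proofs} contains the complete proofs, which use no result of~\cite{liu}.

\section{Model}\label{sec:model}

We restate the model of~\cite{liu}.

\paragraph{Contexts and reference generation.}
A state is a string of bounded length over a finite vocabulary $\mathcal V$, and $[s,a]$ denotes $s$ followed by the token $a$. Generation starts at a non-terminal query $q$. It stops at a terminal state, that is, on producing \texttt{EOS} or hitting the length bound. Let $L(s)$ be the set of terminal states reachable from $s$, with $L(\ell)=\{\ell\}$ when $\ell$ is terminal. A policy $\pi$ gives a next-token distribution $\pi(\cdot\mid s)$ at each non-terminal state. For $\ell\in L(s)$, let $P_\pi(\ell\mid s)$ be the product of its token probabilities along the path from $s$ to $\ell$. The reference policy $\pi_0$ has full support, and $P_0:=P_{\pi_0}$.

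\paragraph{Advertisers and soft values.}
Each of $n\ge2$ advertisers privately knows its reward $r_i(\ell)\ge0$ for winning when the response is $\ell$. For a fixed $\beta>0$, define
\begin{equation}\label{eq:J}
  J_i(\pi;s):=\E_{\ell\sim P_\pi(\cdot\mid s)}
  \left[r_i(\ell)-\beta\log\frac{P_\pi(\ell\mid s)}{P_0(\ell\mid s)}\right],
  \qquad
  V_i^*(s):=\max_\pi J_i(\pi;s).
\end{equation}
The logarithm is the sum of the per-token log-ratios, so $V_i^*$ is the optimal soft value of~\cite{liu}.

\paragraph{Histories, strategies and utilities.}
At each non-terminal state, the advertisers send messages simultaneously, and then the platform draws a token and collects payments. A history $h$ lists the query and all earlier messages and tokens; its current state is $s(h)$. A strategy $\sigma_i$ chooses a message as a function of $r_i$ and the current state. It is feasible if the mechanism admits every message it sends. On reaching a terminal state $\ell$, the platform chooses a probability vector $\lambda$ over the advertisers, and advertiser $i$ receives $\lambda_i r_i(\ell)$. We write $U_i(h;\sigma_i,\sigma_{-i})$ for the expectation of this amount minus all of $i$'s payments from $h$ onward, leaving the types implicit.

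\begin{definition}[Markov DSIC and IR]\label{def:dsic}
Let $\sigma_i^{\mathrm{tr}}$ be the strategy designated as truthful. A mechanism is \emph{Markov DSIC} if
\[
  U_i(h;\sigma_i^{\mathrm{tr}},\sigma_{-i})\ge U_i(h;\sigma_i,\sigma_{-i})
\]
for all types, all $i$, all feasible $\sigma_{-i}$, all reachable $h$ in which $i$ has so far been truthful, and all feasible continuations $\sigma_i$. It is \emph{IR} if $U_i(q;\sigma_i^{\mathrm{tr}},\sigma_{-i})\ge0$ for all types, all $i$ and all feasible $\sigma_{-i}$.
\end{definition}

\paragraph{KL-regularized social welfare.}
A policy $\pi$ and an allocation rule $\ell\mapsto\lambda(\ell)$ have welfare
\[
  \SW_\beta(\pi,\lambda):=\E_{\ell\sim P_\pi(\cdot\mid q)}
  \left[\sum_i\lambda_i(\ell)r_i(\ell)-\beta\log\frac{P_\pi(\ell\mid q)}{P_0(\ell\mid q)}\right].
\]

\section{Latent Advertiser Mixture Auction}\label{sec:lama}

The mechanism and the two theorems in this section are due to Liu et al.~\cite{liu}.

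\paragraph{Sequential reports.}
Advertiser $i$'s message at $s$ is a real vector $(\hV_i([s,a]))_{a\in\mathcal V}$. The platform keeps the entry for the realized token in a ledger. The truthful message is $(V_i^*([s,a]))_{a\in\mathcal V}$.

\begin{definition}[Bellman consistency]
At $s\ne q$, a message is feasible if and only if it satisfies
\begin{equation}\label{eq:bellman}
  e^{\hV_i(s)/\beta}=\sum_{a\in\mathcal V}\pi_0(a\mid s)\,e^{\hV_i([s,a])/\beta},
\end{equation}
where $\hV_i(s)$ is the ledger entry. At $s=q$, every message is feasible, and \eqref{eq:bellman} defines $\hV_i(q)$.
\end{definition}

A message induces the distribution $\hpi_i(a\mid s)\propto\pi_0(a\mid s)e^{\hV_i([s,a])/\beta}$. Its normalizing constant is \eqref{eq:bellman}, so at every non-terminal state, including $q$,
\begin{equation}\label{eq:ratio}
  \hV_i([s,a])-\hV_i(s)=\beta\log\frac{\hpi_i(a\mid s)}{\pi_0(a\mid s)}.
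\end{equation}

\paragraph{Allocation posterior and next-token rule.}
The first messages set the weights $\rho_i(q):=e^{\hV_i(q)/\beta}/\sum_j e^{\hV_j(q)/\beta}$. At state $s$, the token is drawn from $x(a\mid s):=\sum_j\rho_j(s)\hpi_j(a\mid s)$, and the new weights are defined by Bayes' rule:
\begin{equation}\label{eq:bayes}
  x(a\mid s)\,\rho_i([s,a])=\rho_i(s)\,\hpi_i(a\mid s).
\end{equation}
All these quantities are positive. The allocation at a terminal state $\ell$ is $\lambda=\rho(\ell)$.

\paragraph{Payment rule.}
As part of the first round, advertiser $i$ is charged the entry fee
\begin{equation}\label{eq:fee}
  p_i^{\mathrm{ent}}:=\rho_i(q)\hV_i(q)
  -\beta\log\sum_j e^{\hV_j(q)/\beta}
  +\beta\log\Bigl(1+\sum_{j\ne i}e^{\hV_j(q)/\beta}\Bigr).
\end{equation}
Every transition $s\to[s,a]$, including the first, also carries the token payment
\begin{equation}\label{eq:pay}
  p_i(s,a):=\rho_i([s,a])\hV_i([s,a])-\rho_i(s)\hV_i(s).
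\end{equation}

\begin{theorem}[Markov DSIC and IR]\label{thm:main}
With Bellman consistency as the feasibility constraint and $(V_i^*([s,a]))_{a\in\mathcal V}$ as the truthful message, LAMA is Markov DSIC and IR.
\end{theorem}

\begin{proof}[Proof sketch]
By \eqref{eq:bayes} and \eqref{eq:ratio}, the expected token payment at $s$ is
\begin{equation}\label{eq:kl}
\begin{aligned}
  \sum_a x(a\mid s)\,p_i(s,a)
  &=\rho_i(s)\sum_a\hpi_i(a\mid s)\bigl(\hV_i([s,a])-\hV_i(s)\bigr)\\
  &=\rho_i(s)\,\beta\,\mathrm{KL}\bigl(\hpi_i(\cdot\mid s)\,\|\,\pi_0(\cdot\mid s)\bigr).
\end{aligned}
\end{equation}
So each advertiser pays the KL cost of its own policy, weighted by its posterior. Its reward carries the same weight, and its expected payoff apart from the entry fee is $\rho_i(s)J_i(\hpi_i;s)$. For $s\ne q$, the weight is fixed and truthful reporting maximizes $J_i$.

At $q$, the weight is an increasing function $f(b)$ of $b=\hV_i(q)$, and the entry fee equals $bf(b)-\int_0^b f$. With $v=V_i^*(q)\ge0$, utility is therefore at most $f(b)(v-b)+\int_0^b f\le\int_0^v f$. Truthful reporting attains this nonnegative bound.
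\end{proof}

\paragraph{Efficiency.}
The welfare guarantee takes one more application of Jensen's inequality, this time to pairs of a winner and a response. Let $\mathcal H$ denote Shannon entropy, and put
\[
  R_\beta(\pi,\lambda):=\SW_\beta(\pi,\lambda)+\beta\,\E_{\ell\sim P_\pi(\cdot\mid q)}\bigl[\mathcal H(\lambda(\ell))\bigr].
\]

\begin{theorem}[Efficiency]\label{thm:eff}
For every query and type profile, the policy and allocation $(x^\beta,\lambda^\beta)$ produced by truthful play maximize $R_\beta$. They satisfy
\[
  0\le\sup_{\pi,\lambda}\SW_\beta(\pi,\lambda)-\SW_\beta(x^\beta,\lambda^\beta)\le\beta\log n,
\]
and this bound also holds on average over a random query. As $\beta\to0^+$, the welfare $\SW_\beta(x^\beta,\lambda^\beta)$ tends to $\max_{\ell\in L(q)}\max_i r_i(\ell)$.
\end{theorem}

\section{Practical Implementation}\label{sec:impl}

The serving procedure of~\cite{liu} bills only one advertiser. At the terminal state $\ell$, it draws a winner $i\sim\rho(\ell)$ and charges that winner its total payment under \eqref{eq:fee} and \eqref{eq:pay}, divided by $\rho_i(\ell)$. Each advertiser's expected total payment is unchanged.

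The reports in that procedure come from a learned model, whose training and exact-recovery theorem we do not revisit. They are Bellman-consistent by construction, but they need not be exact. Proposition~1 of~\cite{liu} proves outcome IR and expected weak budget balance (WBB) for exact reports. Our description of the payments removes this hypothesis from WBB.

\begin{proposition}[Outcome IR and expected WBB]\label{prop:settle}
Consider winner-only settlement under any feasible strategy profile. Every advertiser has nonnegative expected payment, and every truthful advertiser has nonnegative utility in every realization.
\end{proposition}

\section{Related Work}\label{sec:related}

Auctions that generate text token by token were introduced by D\"utting et al.~\cite{dutting}. The closest work is that of Liu et al.~\cite{liu}, whose proof of Theorem~\ref{thm:main} is the only earlier one we know. The Bayesian reading of the weights and the telescoping of the payments are theirs. Relation~\eqref{eq:ratio} also appears in their paper, where it is used to learn reports. Their incentive argument belongs to the convex-potential approach of Rochet~\cite{rochet}, which Soumalias et al.~\cite{mosaic} apply to complete responses. Huang and Kannan~\cite{hk} prove truthfulness of the exponential mechanism through the Gibbs variational principle, and our proof of Theorem~\ref{thm:eff} is that principle applied to winner--response pairs. Their argument could also replace the convexity step of~\cite{liu}. It concerns one-shot reports, however, so one would still have to derive the joint law and treat intermediate prefixes.

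The tools we use are classical. Lemma~\ref{lem:soft} is a standard fact of KL-regularized control~\cite{todorov}, and its telescoping log-ratio is familiar from direct preference optimization~\cite{dpo,rq}. The cancellation in~\eqref{eq:bayes} is the one behind Kuhn's equivalence of mixed and behavior strategies~\cite{kuhn}: drawing a fresh advertiser from the posterior at each token gives the same law as drawing one advertiser at the start. The scalar inequality at the query is Myerson's~\cite{myerson}, which Han and Dai~\cite{handai} have used for softmax allocations with scalar bids in LLM advertising.

Our reduction follows an idea from the analysis of scoring auctions~\cite{che,ac}. There, a bidder first optimizes the quality it offers, and its type then matters only through the resulting surplus, called its pseudotype. What we add is the payoff identity, which shows that LAMA has this structure at every prefix. The reported policy plays the role of quality, and the soft value plays the role of the pseudotype.

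\section{Conclusion}\label{sec:conclusion}

The two payments in LAMA do separate jobs. The token payments make each advertiser bear the KL cost of its own policy, so that it prefers its soft-optimal policy whatever its rivals do. The entry fee sells the initial allocation probability in a single-parameter auction. Markov DSIC and IR follow directly from these two facts.

\appendix

\section{Proofs}\label{sec:proofs}

\begin{lemma}[Truthful reports]\label{lem:soft}
The function $V_i^*$ satisfies \eqref{eq:bellman} at every non-terminal state. The policy $\pi_i^*$ that it induces has $J_i(\pi_i^*;s)=V_i^*(s)\ge0$ for every $s$.
\end{lemma}

\begin{proof}
Let $W(s):=\beta\log\sum_{\ell\in L(s)}P_0(\ell\mid s)e^{r_i(\ell)/\beta}$, which is nonnegative because $r_i\ge0$. For every policy $\pi$, Jensen's inequality gives
\[
  J_i(\pi;s)=\beta\,\E_{\ell\sim P_\pi(\cdot\mid s)}
  \log\frac{P_0(\ell\mid s)e^{r_i(\ell)/\beta}}{P_\pi(\ell\mid s)}\le W(s).
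\]
Grouping the sum in $W(s)$ by the next token shows that $W$ satisfies \eqref{eq:bellman}. Let $\pi_i^*$ be the policy induced by $W$. Summing \eqref{eq:ratio} along the path from $s$ to $\ell$, and using $W(\ell)=r_i(\ell)$, we get
\begin{equation}\label{eq:tele}
  r_i(\ell)-\beta\log\frac{P_{\pi_i^*}(\ell\mid s)}{P_0(\ell\mid s)}=W(s)
  \qquad\text{for all }\ell\in L(s).
\end{equation}
Hence $J_i(\pi_i^*;s)=W(s)$, and so $V_i^*=W$.
\end{proof}

Once we fix a history $h$ and feasible strategies from $h$ onward, each state $s$ at or below $s(h)$ is reached by exactly one history. The reports and weights are then functions of $s$. Let $G_i(s)$ be the expectation, starting from $s$, of $\rho_i(\ell)r_i(\ell)$ minus advertiser $i$'s remaining token payments.

\begin{lemma}[Payoff identity]\label{lem:payoff}
For any feasible strategies, $G_i(s)=\rho_i(s)\,J_i(\hpi_i;s)$.
\end{lemma}

\begin{proof}
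Write $J(s):=J_i(\hpi_i;s)$ and argue by backward induction. At a terminal state, both sides equal $\rho_i(s)r_i(s)$. At any other state,
\begin{align*}
  G_i(s)
  &=\sum_a x(a\mid s)\bigl[\rho_i([s,a])J([s,a])-p_i(s,a)\bigr]
  &&\text{by induction}\\
  &=\rho_i(s)\sum_a\hpi_i(a\mid s)\bigl[J([s,a])-\hV_i([s,a])+\hV_i(s)\bigr]
  &&\text{by \eqref{eq:pay} and \eqref{eq:bayes}}\\
  &=\rho_i(s)\sum_a\hpi_i(a\mid s)\Bigl[J([s,a])-\beta\log\frac{\hpi_i(a\mid s)}{\pi_0(a\mid s)}\Bigr]
  &&\text{by \eqref{eq:ratio}.}
\end{align*}
Conditioning on the next token in \eqref{eq:J} shows that the last sum is $J(s)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix the types and $i,\sigma_{-i},h,\sigma_i$ as in Definition~\ref{def:dsic}, and let $s=s(h)$. Either $s=q$ or the ledger holds $V_i^*(s)$, so the truthful continuation is feasible by Lemma~\ref{lem:soft}.

\emph{Case $s\ne q$.} The entry fee has already been paid, and $\rho_i(s)$ is determined by $h$. By Lemma~\ref{lem:payoff} and the definition of $V_i^*$,
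\[
  U_i(h;\sigma_i,\sigma_{-i})=\rho_i(s)J_i(\hpi_i;s)\le\rho_i(s)V_i^*(s).
\]
Truthful reporting attains this bound by Lemma~\ref{lem:soft}.

\emph{Case $s=q$.} The number $K:=\sum_{j\ne i}e^{\hV_j(q)/\beta}>0$ does not depend on $\sigma_i$. Put
\[
  b:=\hV_i(q),\qquad v:=V_i^*(q),\qquad f(t):=\frac{e^{t/\beta}}{e^{t/\beta}+K}.
\]
Then $\rho_i(q)=f(b)$. Since $f$ is the derivative of $\beta\log(e^{t/\beta}+K)$, the fee \eqref{eq:fee} is
\begin{equation}\label{eq:myerson}
  p_i^{\mathrm{ent}}=bf(b)-\int_0^b f(t)\,dt,
\end{equation}
with the integral oriented when $b<0$. Lemma~\ref{lem:payoff} now gives
\begin{align*}
  U_i(q;\sigma_i,\sigma_{-i})
  &=f(b)\bigl(J_i(\hpi_i;q)-b\bigr)+\int_0^b f(t)\,dt\\
  &\le f(b)(v-b)+\int_0^b f(t)\,dt
  \;\le\;\int_0^v f(t)\,dt.
\end{align*}
The last step holds because $f$ is increasing, so that $\int_b^v(f(t)-f(b))\,dt\ge0$ for either order of $b$ and $v$. Truthful reporting has $b=v=J_i(\hpi_i;q)$ by Lemma~\ref{lem:soft}, which makes both inequalities tight. This proves Markov DSIC. The truthful utility $\int_0^v f(t)\,dt$ is nonnegative because $v\ge0$, which proves IR.
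\end{proof}

\paragraph{Remark.}
The argument proves two further facts. First, every feasible deviation is strictly worse. Equality in the Jensen step of Lemma~\ref{lem:soft} forces $P_{\hpi_i}(\cdot\mid s)=P_{\pi_i^*}(\cdot\mid s)$, and hence $\hpi_i=\pi_i^*$ from $s$ onward, by full support. A best response also has $\hV_i(s)=V_i^*(s)$, by the ledger if $s\ne q$ and by strict monotonicity of $f$ if $s=q$. Then \eqref{eq:ratio} makes all its reports truthful. Second, the proof is unchanged if strategies may depend on all earlier messages, so that opponents can react to a deviation. A fixed profile still reaches each state by one history, and $K$ still does not depend on $\sigma_i$.

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
By the formula $V_i^*=W$ in the proof of Lemma~\ref{lem:soft},
\[
  Z:=\sum_i\sum_{\ell\in L(q)}P_0(\ell\mid q)e^{r_i(\ell)/\beta}=\sum_i e^{V_i^*(q)/\beta}.
\]
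Given $(\pi,\lambda)$, let $\mu(i,\ell):=P_\pi(\ell\mid q)\lambda_i(\ell)$. Jensen's inequality gives
\[
  R_\beta(\pi,\lambda)=\beta\,\E_{(i,\ell)\sim\mu}\log\frac{P_0(\ell\mid q)e^{r_i(\ell)/\beta}}{\mu(i,\ell)}\le\beta\log Z.
\]
Under truthful play, multiplying \eqref{eq:bayes} along the path to $\ell$ and applying \eqref{eq:tele} yields
\[
  \mu(i,\ell)=\rho_i(q)P_{\pi_i^*}(\ell\mid q)=P_0(\ell\mid q)e^{r_i(\ell)/\beta}/Z.
\]
So $(x^\beta,\lambda^\beta)$ attains the bound and maximizes $R_\beta$. Since $0\le\mathcal H\le\log n$, every $(\pi,\lambda)$ satisfies
\[
  \SW_\beta(\pi,\lambda)\le R_\beta(\pi,\lambda)\le\beta\log Z\le\SW_\beta(x^\beta,\lambda^\beta)+\beta\log n.
\]
This bounds the gap from above. The gap is nonnegative because $(x^\beta,\lambda^\beta)$ is one of the pairs in the supremum. Both bounds hold for each query, and hence on average.

Finally, let $M=r_{i^*}(\ell^*)$ be the largest reward on $L(q)$. Keeping only the term $(i^*,\ell^*)$ of $Z$ for the lower bound, and using nonnegativity of KL divergence for the upper bound, we obtain
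\[
  M+\beta\log P_0(\ell^*\mid q)-\beta\log n\le\SW_\beta(x^\beta,\lambda^\beta)\le M.
\]
As $P_0(\ell^*\mid q)>0$, the left side tends to $M$ when $\beta\to0^+$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:settle}]
Use $f$, $b$ and $v$ from the proof of Theorem~\ref{thm:main}. By \eqref{eq:myerson}, the entry fee is $\int_0^b(f(b)-f(t))\,dt$, which is nonnegative for either sign of $b$. By the computation \eqref{eq:kl}, each token payment has nonnegative conditional expectation. Winner-only settlement preserves the expected total, which is therefore nonnegative.

If advertiser $i$ is truthful, \eqref{eq:pay} and \eqref{eq:myerson} sum along the path to $\rho_i(\ell)r_i(\ell)-\int_0^v f(t)\,dt$. Its realized utility is thus $\rho_i(\ell)^{-1}\int_0^v f(t)\,dt\ge0$ when it wins, and zero when it loses.
\end{proof}

\end{document}
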